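\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of local linear convergence for the\\
Anderson accelerated iteratively reweighted $\ell_1$ algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Anderson accelerated iteratively reweighted $\ell_1$ algorithm of K.~Li
extrapolates the unknown while a smoothing parameter decays geometrically. We give
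a short, self-contained proof of its local R-linear convergence. The proof follows
the linearized residual, whose size is a norm of the error, and reduces to one
algebraic identity and one induction. It needs neither contractivity nor continuous
differentiability of the iteration map. Li's two estimates require a correction:
we show by an example that, in the Euclidean norm, they can fail at the second
iterate. We prove them with the original rate and constants at every iterate in a
diagonally weighted norm. In the Euclidean norm they hold at every iterate up to a
constant factor, and exactly as stated after a fixed number of steps.
\end{abstract}

\section{Introduction}

We consider the sparse optimization problem
\begin{equation}\tag{P}\label{P}
 \min_{x\in\R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n\phi(|x_i|),
\end{equation}
where $f$ has a Lipschitz gradient, $\lambda>0$, and $\phi$ is a concave penalty
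such as $t^p$ with $0<p<1$ or $\log(1+pt)$ with $p>0$. The iteratively reweighted
$\ell_1$ (IRL1) algorithm, see \cite{CWB}, replaces the penalty at each step by a
weighted $\ell_1$ norm with weights $\phi'(|x_i|+\epsilon_i)$. When the smoothing
vector $\epsilon$ decays geometrically, this is a fixed-point iteration
$\theta\mapsto H(\theta)$ in $\theta=(x,\epsilon)$.

K.~Li \cite{Li} applied Anderson acceleration \cite{And} to the $x$-component of
$H$ and called the method AAIRL1. The main result, \cite[Theorem~1]{Li}, states
that a run with bounded mixing coefficients, started near a nondegenerate fixed
point $\theta^*$ with positive definite reduced Hessian, converges R-linearly:
\begin{align}
 \|H(\theta^k)-\theta^k\|&\le\hat\gamma^k\,\|H(\theta^0)-\theta^0\|,\label{res}\\
 \|\theta^k-\theta^*\|&\le\frac{1+\gamma}{1-\gamma}\,\hat\gamma^k\,
 \|\theta^0-\theta^*\|.\label{err}
\end{align}
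Here $\gamma$ is a local contraction constant of $H$ and $\gamma<\hat\gamma<1$.
The argument there uses four lemmas to establish smoothness and contractivity of
$H$, and then adapts the induction of Toth and Kelley \cite{TK}.

The closest results are the following. Toth and Kelley proved
\eqref{res}--\eqref{err} for Anderson acceleration of a contraction with Lipschitz
derivative. Their smoothness hypothesis was weakened by Chen and Kelley \cite{CK},
by Bian, Chen and Kelley \cite{BCK}, and, for proximal gradient methods, by Mai and
Johansson \cite{MJ}. K.~Li, Bai, Wang and Wang \cite{LBWW} treat a class of
algorithms that includes IRL1: they obtain smoothness from active manifold
identification and sensitivity analysis, assume contractivity, and invoke
\cite{TK}. The shortest rate argument we know is that of Bian and Z.~Li
\cite[Theorems~2.7 and~2.10]{BL}. It concerns a global contraction that is
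differentiable at its fixed point, with convergence itself supplied by a safeguard.
Lerman and Zhang \cite{LZ} also need differentiability only at the fixed point, and
obtain improved rates for a variant with capped coefficients.

These general theorems concern a fixed map, all of whose variables are mixed. In
AAIRL1 the vector $\epsilon$ is not mixed, so the map being accelerated changes at
every step, and so does its fixed point. The smoothing analysis of Z.~Li and Bian
\cite{LB} allows the map to change, but requires the fixed point to stay the same.
The proof in \cite{Li} proceeds as if the coefficients also mixed $\epsilon$ and
minimized the whole residual of $H$. This discrepancy affects the statement as well
as the proof.

\subsection{Main contributions}

\begin{enumerate}[1)]
\item We prove \eqref{res} and \eqref{err} for all $k$ in a diagonally weighted
norm, under a subset of the hypotheses of \cite{Li} (Theorem~\ref{main}). In the
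Euclidean norm they follow for all $k$ up to a constant factor, and unchanged for
$k\ge k_0$, where $k_0$ does not depend on the run (Corollary~\ref{euclid}).

\item We simplify the convergence argument itself. An induction on the true
residual, as in \cite{TK,CK,Li,LB}, must first show separately that the next
iterate stays near the solution. It must then estimate the map at that iterate or
at the affine combination of the stored iterates. Our induction runs on a norm of
the error and needs neither step. The same norm absorbs the smoothing parameter and
the coordinates outside the support.

\item We show that the correction is necessary. In the Euclidean norm, both
\eqref{res} and \eqref{err} can fail at $k=2$, even when $H$ is an affine
contraction near $\theta^*$ (Proposition~\ref{counter}).
\end{enumerate}

The ingredients have classical sources. Measuring the error through the Jacobian
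of the residual is the device of Dembo, Eisenstat and Steihaug \cite{DES} for
inexact Newton methods. Rescaling variables to weaken a triangular coupling is
standard \cite{OR}. A scalar recursion of the type that closes our induction
appears, for the true residual, in \cite{BL} and its predecessors.
Lemma~\ref{ident} is a version of the known support identification property
\cite{LFP,WZWW,Li}. Everything needed from these sources is proved below. The
safeguarded algorithm of \cite[Section~3]{Li} is not considered here.

\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\partial_F$ for
the Fr\'echet subdifferential, and $\operatorname{rint}$ for the relative interior.
A point $x$ is critical if $0\in\partial_FF(x)$. The variable $\theta=(x,\epsilon)$
ranges over $\R^n\times\R^n_+$, and neighborhoods are relative to this set. The
algorithm has a step size $1/L$, a decay factor $\mu\in(0,1)$ and a memory $m\ge1$.

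\begin{assumption}\label{A1}
\leavevmode
\begin{enumerate}[(i)]
\item The gradient $\nabla f$ is $L_f$-Lipschitz, and $L>L_f/2$.
\item The function $\phi:\R_+\to\R_+$ is continuous, concave and strictly
increasing, is $C^1$ on $(0,\infty)$, and satisfies $\phi(0)=0$.
\item Every critical point $x$ satisfies $0\in\operatorname{rint}\partial_FF(x)$.
\end{enumerate}
\end{assumption}

These conditions come from \cite[Assumptions~1 and~2(ii)]{Li}, where continuity of
$\phi$ at $0$ is implicit. Put
$\phi'(0):=\lim_{t\downarrow0}\phi'(t)=\lim_{t\downarrow0}\phi(t)/t\in(0,+\infty]$.
Since $f$ is differentiable and the penalty is separable,
\begin{equation}\label{subdiff}
 \partial_FF(x)=\nabla f(x)+\lambda\prod_{i=1}^nC_i,\qquad
 C_i=\begin{cases}
 \{\sign(x_i)\,\phi'(|x_i|)\},&x_i\ne0,\\
 \{v\in\R:|v|\le\phi'(0)\},&x_i=0.
 \end{cases}
\end{equation}

\noindent\textbf{The IRL1 map.} One IRL1 step is
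$H(\theta)=(H_x(\theta),\mu\epsilon)$, where $H_x$ is the soft-thresholding map
\begin{equation}\label{soft}
 [H_x(\theta)]_i=\sign(y_i)\max\{|y_i|-t_i,\,0\},\qquad
 y_i=x_i-\frac{\nabla_if(x)}{L},\qquad
 t_i=\frac{\lambda\phi'(|x_i|+\epsilon_i)}{L}.
\end{equation}
An infinite threshold gives the value $0$. We write $r(\theta)=H_x(\theta)-x$ for
the residual of the $x$-component.

\section{Anderson accelerated IRL1}

Starting from $\theta^0=(x^0,\epsilon^0)$, the AAIRL1 algorithm
\cite[Algorithm~2]{Li} computes
\begin{equation}\label{alg}
 \alpha^k\in\argmin_{\sum_j\alpha_j=1}\Big\|\sum_j\alpha_jr^j\Big\|,\qquad
 x^{k+1}=\sum_j\alpha^k_jH_x(\theta^j),\qquad
 \epsilon^{k+1}=\mu\epsilon^k,
\end{equation}
where $r^j=r(\theta^j)$ and any minimizer may be chosen. At step $k$, all sums and
maxima over $j$ run over the window $\max\{0,k-m\}\le j\le k$.

\subsection{Local property of $H$}

Fix a fixed point $\theta^*$ of $H$. As $\mu<1$, it has the form $(x^*,0)$. Let
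$\cI=\{i:x_i^*\ne0\}$, $\cA=\{i:x_i^*=0\}$ and $s_i=\sign(x_i^*)$. We first show
that each coordinate of \eqref{soft} stays on one branch near $\theta^*$.

\begin{lemma}\label{ident}
Under Assumption~\ref{A1}, every $\theta$ near $\theta^*$ satisfies
$[H_x(\theta)]_\cA=0$ and
\begin{equation}\label{branch}
 [H_x(\theta)]_i=x_i-\frac1L\big(\nabla_if(x)+\lambda s_i\phi'(|x_i|+\epsilon_i)\big),
 \qquad i\in\cI.
\end{equation}
\end{lemma}

\begin{proof}
At $\theta^*$, the fixed-point equation reads $s_iy_i-t_i=|x_i^*|>0$ on $\cI$ and
$|y_i|\le t_i$ on $\cA$. By \eqref{subdiff}, this says that $x^*$ is critical.
Assumption~\ref{A1}(iii) then gives $|y_i|<t_i$ on $\cA$. Both $y_i\in\R$ and
$t_i\in(0,+\infty]$ are continuous in $\theta$. Hence $s_iy_i>t_i$ on $\cI$ and
$|y_i|<t_i$ on $\cA$ persist near $\theta^*$, and \eqref{soft} gives the claim.
\end{proof}

\subsection{Local convergence guarantees}

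Split the error into its part on the support and the rest:
\[
 e:=\theta-\theta^*=(u,z),\qquad u=x_\cI-x_\cI^*,\qquad z=(x_\cA,\epsilon).
\]
Let $g(u)$ be the value of $F$ at the point with $x_\cI=x_\cI^*+u$ and $x_\cA=0$.

\begin{assumption}\label{A2}
\leavevmode
\begin{enumerate}[(i)]
\item The function $g$ is twice differentiable at $0$, and
$\nabla^2g(0)\succeq\kappa I$ for some $\kappa>0$.
\item For each $i\in\cI$, the derivative $\phi'$ is $L_\omega$-Lipschitz near $|x_i^*|$.
\item For a fixed constant $M_\alpha$, the runs considered satisfy
$\sum_j|\alpha_j^k|\le M_\alpha$ for all $k$.
\end{enumerate}
\end{assumption}

These are parts (i), (ii) and (iv) of \cite[Assumption~3]{Li}, with the Hessian
required at one point only. The Hessian there has to be read with respect to
$x_\cI$, because the smoothed objective is concave in $\epsilon$. We do not need
the further hypotheses of \cite{Li}, namely a bounded level set, a bound on the
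gradient of the local model, and $L>\max\{\kappa,L_\omega\}$. Define
\[
 J=I-\tfrac1L\nabla^2g(0),\qquad D(x_\cA,\epsilon)=(0,\mu\epsilon),\qquad
 \gamma_*=\max\{\|J\|,\mu\},
\]
with $\|J\|=0$ if $\cI$ is empty.

\begin{lemma}\label{expand}
Under Assumptions~\ref{A1} and~\ref{A2}(i)--(ii), we have $\gamma_*<1$ and, as
$\theta\to\theta^*$,
\begin{equation}\label{form}
 H(\theta)-\theta^*=(Ju+\Delta,\ Dz),\qquad \|\Delta\|\le b\|z\|+o(\|u\|),
\end{equation}
where $\Delta=\Delta(\theta)$ and $b=(L_f+\lambda L_\omega)/L$.
\end{lemma}

\begin{proof}
The function $g(u)-\frac{L_f}{2}\|u\|^2$ is concave near $0$. So the symmetric
matrix $J$ has its eigenvalues in $[1-L_f/L,\,1-\kappa/L]\subset(-1,1)$.
Lemma~\ref{ident} gives the component $Dz$. Replacing $z$ by $0$ in \eqref{branch}
changes $[H_x(\theta)]_\cI-x_\cI^*$ by at most $b\|z\|$ and turns it into
$u-\nabla g(u)/L$. The latter vanishes at $u=0$, since $\theta^*$ is fixed, and
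therefore equals $Ju+o(\|u\|)$.
\end{proof}

If $H$ is a Euclidean $\gamma$-contraction near $\theta^*$, then
$\gamma\ge\gamma_*$. Indeed, taking $z=0$ and $u\to0$ in \eqref{form} gives
$\gamma\ge\|J\|$, and taking $x=x^*$ and $\epsilon\ne0$ gives $\gamma\ge\mu$. The
theorem below thus covers every pair $(\gamma,\hat\gamma)$ allowed in \cite{Li}.
It is stated in the norm
\[
 \|(u,z)\|_K:=\big(\|u\|^2+K^2\|z\|^2\big)^{1/2},\qquad K\ge1.
\]
This norm enters only the analysis. The minimization in \eqref{alg} remains Euclidean.

\begin{theorem}\label{main}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold and $\gamma_*\le\gamma<\hat\gamma<1$.
There are $K\ge1$ and a neighborhood $U$ of $\theta^*$ such that every run of
\eqref{alg} with $\theta^0\in U$ satisfies, for all $k\ge0$,
\[
 \|H(\theta^k)-\theta^k\|_K\le\hat\gamma^k\|H(\theta^0)-\theta^0\|_K,\qquad
 \|\theta^k-\theta^*\|_K\le\frac{1+\gamma}{1-\gamma}\,\hat\gamma^k\|\theta^0-\theta^*\|_K.
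\]
\end{theorem}

\begin{proof}
Fix $q\in(\gamma,\hat\gamma)$, and then $\eta\in(0,1)$ so small that
\begin{equation}\label{eta}
 \gamma+(M_\alpha+1)\,\eta\,q^{-m}\le q,\qquad \frac{1+\eta}{1-\eta}\,q\le\hat\gamma.
\end{equation}
Take $K\ge1$ with $b/K<\eta(1-\gamma)$. Put $T=\diag(J,D)$ and
$V(\theta):=\|(I-T)e\|_K$. Since $\|Te\|_K\le\gamma\|e\|_K$,
\begin{equation}\label{equiv}
 (1-\gamma)\|e\|_K\le V(\theta)\le(1+\gamma)\|e\|_K.
\end{equation}
By Lemma~\ref{expand}, $\|\Delta\|\le(b/K+o(1))\|e\|_K$. So for a small $\rho>0$,
the expansion \eqref{form} holds on $U:=\{V\le\rho\}$ with
\begin{equation}\label{small}
 \|\Delta(\theta)\|\le\eta V(\theta).
\end{equation}

We claim that $V_k:=V(\theta^k)\le q^kV_0$ for all $k$. Suppose this holds up to
index $k$. Then $\theta^0,\dots,\theta^k\in U$, so the vectors
$H_x(\theta^0),\dots,H_x(\theta^k)$ vanish on $\cA$, and hence so do
$x^1,\dots,x^{k+1}$. It follows that
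\begin{equation}\label{facts}
 z^{k+1}=Dz^k,\qquad \Big\|\sum_j\alpha_j^kr_\cI^j\Big\|\le\|r_\cI^k\|.
\end{equation}
The inequality is trivial for $k=0$. For $k\ge1$ it holds because $\alpha^k$ is a
minimizer and $r_\cA^k=0$.

On $U$ we have $u+r_\cI=Ju+\Delta$. Subtracting $J(u+r_\cI)$ from both sides gives
\begin{equation}\label{key}
 (I-J)(u+r_\cI)=\Delta-Jr_\cI.
\end{equation}
Now $u^{k+1}=\sum_j\alpha_j^k(u^j+r_\cI^j)$. Summing \eqref{key} with the weights
$\alpha_j^k$, and using \eqref{facts} and $r_\cI^k=\Delta^k-(I-J)u^k$, we obtain
\[
 \|(I-J)u^{k+1}\|\le\gamma\|r_\cI^k\|+M_\alpha\max_j\|\Delta^j\|
 \le\gamma\|(I-J)u^k\|+(M_\alpha+1)\max_j\|\Delta^j\|.
\]
Also $\|(I-D)z^{k+1}\|=\|D(I-D)z^k\|\le\gamma\|(I-D)z^k\|$. The triangle inequality
in $\R^2$, together with \eqref{small} and \eqref{eta}, yields
\[
 V_{k+1}\le\gamma V_k+(M_\alpha+1)\,\eta\max_jV_j
 \le\big(\gamma+(M_\alpha+1)\,\eta\,q^{-m}\big)q^kV_0\le q^{k+1}V_0.
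\]
This proves the claim, and the error estimate follows from \eqref{equiv}.

Finally, $H(\theta)-\theta=(\Delta,0)-(I-T)e$ on $U$. By \eqref{small}, its norm
$\|H(\theta)-\theta\|_K$ lies between $(1-\eta)V(\theta)$ and $(1+\eta)V(\theta)$.
Thus, for $k\ge1$,
\[
 \|H(\theta^k)-\theta^k\|_K\le\frac{1+\eta}{1-\eta}\,q^k\,\|H(\theta^0)-\theta^0\|_K
 \le\hat\gamma^k\|H(\theta^0)-\theta^0\|_K.
\]
For $k=0$ the residual estimate is an equality.
\end{proof}

\begin{corollary}\label{euclid}
Under the hypotheses of Theorem~\ref{main}, there are constants $K$ and $k_0$ and a
neighborhood of $\theta^*$ such that every run started there satisfies the
Euclidean estimates \eqref{res} and \eqref{err} for all $k\ge k_0$. With their
right-hand sides multiplied by $K$, they hold for all $k\ge0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with a rate $\gamma'\in(\gamma,\hat\gamma)$. Since
$\|\cdot\|\le\|\cdot\|_K\le K\|\cdot\|$, both estimates hold with the extra factor
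$K(\gamma'/\hat\gamma)^k$. This factor is at most $K$ and tends to $0$.
\end{proof}

\begin{remark}
The proof also applies to ordinary Anderson acceleration of any map that is
differentiable at a fixed point, with Jacobian $J$ satisfying $\|J\|\le\gamma<1$.
Then $z$ is absent, \eqref{form} is the definition of the derivative, and
$\|\cdot\|_K=\|\cdot\|$. So when all variables are mixed and the coefficients are
bounded, we recover \eqref{res} and \eqref{err} in the Euclidean norm for all $k$.
This includes \cite[Theorem~2.3]{TK}.
\end{remark}

\section{A counterexample in the Euclidean norm}

We now show that one cannot in general take $K=1$ or $k_0=0$ for AAIRL1. Let $n=1$,
$\lambda=L=1$, $\mu=\frac12$, $m=2$ and $f(x)=\frac12(x-2)^2$. Let $\phi(0)=0$, and
let $\phi'$ be smooth, positive and nonincreasing, with $\phi'(t)=(3-t)/2$ on
$[0,2]$. Then $\theta^*=(1,0)$ is a fixed point. Near it, with $e=(u,\epsilon)$ and
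$u=x-1$,
\begin{equation}\label{example}
 H(\theta)-\theta^*=\tfrac12(u+\epsilon,\ \epsilon),\qquad
 r(\theta)=\tfrac12(\epsilon-u).
\end{equation}

This problem satisfies all the hypotheses of \cite{Li}. The function $F$ is
coercive. Its only nonsmooth point, $0$, is not critical, because
$|f'(0)|>\phi'(0)$. We have $L=L_f=1>\kappa=L_\omega=\frac12$, and the gradient of
the local model, $x-2$, is locally bounded. Moreover, \eqref{example} is a Euclidean
contraction, since its matrix has Frobenius norm $\sqrt3/2$.

\begin{proposition}\label{counter}
For every $N\ge3$ there is a constant $M_\alpha$ such that this problem has runs of
\eqref{alg} that start arbitrarily close to $\theta^*$ with $\epsilon^0>0$, obey
Assumption~\ref{A2}(iii), and satisfy
\[
 \|H(\theta^2)-\theta^2\|\ge\frac N5\,\|H(\theta^0)-\theta^0\|,\qquad
 \|\theta^2-\theta^*\|\ge\frac N5\,\|\theta^0-\theta^*\|.
\]
\end{proposition}

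\begin{proof}
If coefficients with sum $1$ satisfy $\sum_j\alpha_jr^j=0$, they are a minimizer in
\eqref{alg} and give $u^{k+1}=\sum_j\alpha_ju^j$. Start from
$e^0=\tau(4N-4,\,2N)$ with $\tau>0$. Then $e^1=\tau(3N-2,\,N)$, $r^0=\tau(2-N)$ and
$r^1=\tau(1-N)$. The unique minimizer at $k=1$ is $\alpha^1=(N-1,\,2-N)$, and it
gives $e^2=\tau(N^2,\,N/2)$. Both inequalities follow from
\[
 \|H(\theta^0)-\theta^0\|\le2N\tau,\qquad |r^2|\ge\tfrac25N^2\tau,\qquad
 \|e^0\|\le5N\tau,\qquad \|e^2\|\ge N^2\tau.
\]

It remains to continue the run with bounded coefficients. For $k\ge2$ the minimizer
is not unique, and we choose one with $\sum_j\alpha_j^ke^j=0$. Such a choice
annihilates the combined residual and gives $u^{k+1}=0$. It is available at $k=2$
and $k=3$, because the three stored points are not collinear: $\epsilon^j$ decreases
strictly, whereas $u^0>u^1<u^2>u^3=0$. For $k\ge4$ we have $u^{k-1}=u^k=0$, and we
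take $\alpha^k=(0,-1,2)$.

Only finitely many coefficient vectors occur, and none depends on $\tau$. The
errors are $\tau$ times a fixed bounded sequence, so for small $\tau$ the whole run
stays where \eqref{example} is valid.
\end{proof}

For any $\gamma<\hat\gamma<1$, choosing $N>5(1+\gamma)/(1-\gamma)$ therefore
contradicts both \eqref{res} and \eqref{err} at $k=2$. The proposition also shows
that the factor $K$ in Corollary~\ref{euclid} must depend on $M_\alpha$.

\begin{remark}
The same problem explains two further features of Theorem~\ref{main}. First, the
Euclidean contractivity asserted in \cite[Lemma~4]{Li} does not follow from the
assumptions. With $\mu=0.9$, the map $H$ sends the error $(0,\epsilon)$ to the
longer vector $(0.5\epsilon,\,0.9\epsilon)$. Second, Assumption~\ref{A2}(iii) cannot
be dropped. If $e^0=(\tau,\tau)$, then $u^1=\tau$. As long as all the $u^j$ equal
$\tau$, the stored residuals are distinct numbers, so the minimum in \eqref{alg} is
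zero and $u^{k+1}=\tau$. Hence $x^k=1+\tau\ne x^*$ for all $k$.
\end{remark}

\end{document}
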